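\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\sG}{\mathbb{G}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}

\title{A Short Proof of the Regret Bounds for\\
Budgeted Online Model Selection and Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In budgeted online model selection, clients predict with models from a dictionary too large for their memory, and they fine-tune these models through a server with limited bandwidth. Ghari and Shen (2024) proposed the algorithm OFMS-FT for this task and bounded the regret of the clients and of the server. Their proof consists of two separate derivations, both resting on the tight $11/9$ theorem for first fit decreasing bin packing. This paper obtains the same bounds, with the same constants and for all learning rates, in less than a page and without invoking any packing or regret theorem. A pairing argument replaces the packing theorem, and both bounds follow from expanding the same square. The bounds for periodic communication then follow by rescaling.
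\end{abstract}

\section{Introduction}
A device that cannot hold all of its candidate models can evaluate and train only a few of them in each learning round. The OFMS-FT algorithm of \citet{GS24} lets each client draw one model for prediction, pack the other models into clusters that fit in the remaining memory, and download one cluster at random. The main theorem of that work bounds the regret of each client in selecting models and the regret of the server in fine-tuning them.

The original proof analyzes the clients and the server separately, over $27$ numbered displays. Both parts depend on the theorem that first fit decreasing (FFD) uses at most $\frac{11}{9}m^*+\frac23$ bins when $m^*$ bins suffice \citep{Dosa07}, whose complete proof fills a journal article of nearly fifty pages \citep{DLHT13}. This raises the following question: \emph{How little is needed to prove the two regret bounds from first principles, with no loss in the constants?}

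Two observations suffice. First, any two FFD clusters together exceed the capacity, and this alone controls the second moments of the importance weights. Second, the progress made in one round is bounded by an average of terms $\frac12(\|\vv-\eta w\vg\|^2-\|\vv\|^2)$, where $w$ is an importance weight. For the server, $\vv$ is the difference between the current parameter and the comparator. For a client, $\vv$ is the number $1$. A single expectation therefore has to be computed. The tools are classical and are credited in Section~\ref{sec:rw}; the contribution is the shorter route through them. Appendix~\ref{app:proof} contains the entire proof.

\section{Problem Statement}
There are $N$ clients and $K\ge2$ models $f_1,\dots,f_K$. Write $[K]=\{1,\dots,K\}$. In learning round $t\in[T]$, model $k$ has parameter $\vtheta_{k,t}$, where $\vtheta_{k,1}$ is fixed. Client $i$ receives a sample $\vx_{i,t}$, predicts with a model $I_{i,t}$, and then sees the label $y_{i,t}$. For a loss function $\mathcal L$, abbreviate
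\[
F_{ik,t}(\vtheta)=\mathcal L(f_k(\vx_{i,t};\vtheta),y_{i,t}),\qquad
L_{ik,t}=F_{ik,t}(\vtheta_{k,t}),\qquad
\vg_{ik,t}=\nabla F_{ik,t}(\vtheta_{k,t}).
\]
The data of round $t$ may depend arbitrarily on earlier rounds, but are set before the random draws of round $t$. Let $\E_t$ denote expectation conditional on these data and on the earlier rounds.

The regret of client $i$ against model $k$, and the regret of the server for model $k$ against a parameter $\vu$, are
\begin{equation}
\gR_{i,T}(k)=\sum_{t=1}^T\bigl(\E_t[L_{iI_{i,t},t}]-L_{ik,t}\bigr),\qquad
\gS_{k,T}(\vu)=\frac1N\sum_{i=1}^N\sum_{t=1}^T\bigl(L_{ik,t}-F_{ik,t}(\vu)\bigr).
\end{equation}
Let $\vtheta_k^*$ minimize $\sum_{i,t}F_{ik,t}$ over the parameter set, and put $\gS_{k,T}=\gS_{k,T}(\vtheta_k^*)$.

\section{Online Federated Model Selection}
This section restates the algorithm of \citet{GS24} in terms of its importance weights.

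\subsection{Model Selection}
Storing model $k$ costs $c_k>0$, and client $i$ has budget $B_i$. The client keeps weights $z_{ik,t}$, starting from $z_{ik,1}=1$. In round $t$ it draws $I_{i,t}=j$ with probability $p_{ij,t}=z_{ij,t}/Z_{i,t}$, where $Z_{i,t}=\sum_k z_{ik,t}$. It packs the other $K-1$ models into clusters of cost at most $B_i-c_j$ by FFD (Appendix~\ref{app:ffd}). The stored set $\sS_{i,t}$ consists of model $j$ and one uniformly chosen cluster. With $\gI(\cdot)$ the indicator function, $q_{ik,t}=\E_t[\gI(k\in\sS_{i,t})]$ the storage probability and $\eta_i>0$ a learning rate, the update is
\begin{equation}\label{eq:z}
w_{ik,t}=\frac{\gI(k\in\sS_{i,t})}{q_{ik,t}},\qquad
z_{ik,t+1}=z_{ik,t}\exp(-\eta_i w_{ik,t}L_{ik,t}).
\end{equation}

\subsection{Online Model Fine-Tuning}
Once the stored sets are chosen, the server partitions the clients into $\alpha_t\le\alpha$ groups, each of which fits the bandwidth, and draws one group $\sG_t$ uniformly. Only this group uploads. With a learning rate $\eta_f>0$, the new parameter is the average of the local ones:
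\begin{equation}\label{eq:theta}
\hat w_{ik,t}=\alpha_t\,\gI(i\in\sG_t)\,w_{ik,t},\qquad
\vtheta_{k,t+1}=\frac1N\sum_{i=1}^N\bigl(\vtheta_{k,t}-\eta_f\hat w_{ik,t}\vg_{ik,t}\bigr).
\end{equation}
The original analysis has $\alpha_t=\alpha$. Here $\alpha_t$ may depend on the stored sets, and $\alpha$ is a fixed upper bound.

\section{Regret Analysis}\label{sec:regret}
The assumptions are those of \citet{GS24}. They refer to a parameter set for each model, which contains its iterates and its comparator.

\smallskip\noindent
\textbf{(a1)} All losses lie in $[0,1]$.\\
\textbf{(a2)} Any two models fit in any client: $c_j+c_k\le B_i$ for all $i,j,k$.\\
\textbf{(a3)} Each $F_{ik,t}$ is convex.\\
\textbf{(a4)} On the parameter set, $\|\nabla F_{ik,t}(\vtheta)\|\le G$ and $\|\vtheta\|^2\le R$.
\smallskip

Let $m_{ij}^*$ be the smallest number of clusters of capacity $B_i-c_j$ that can hold all models other than $j$, and let $\mu_i=\max_j m^*_{ij}\ge1$.

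\begin{theorem}[\citealp{GS24}, Theorem 1]\label{th:main}
Under (a1) and (a2), OFMS-FT satisfies, for every client $i$,
\begin{equation}\label{eq:client}
\max_{k\in[K]}\E[\gR_{i,T}(k)]\le\frac{\ln K}{\eta_i}+\eta_i\mu_iT.
\end{equation}
Under (a1)--(a4), for every model $k$ and every fixed $\vu$ in its parameter set,
\begin{equation}\label{eq:general}
\E[\gS_{k,T}(\vu)]\le\frac{\|\vtheta_{k,1}-\vu\|^2}{2\eta_f}+\frac1N\sum_{i=1}^N\mu_i\alpha\eta_fG^2T.
\end{equation}
In particular, when $\vtheta_{k,1}=\bm 0$, every fixed data sequence gives
\begin{equation}\label{eq:server}
\E[\gS_{k,T}]\le\frac{R}{2\eta_f}+\frac1N\sum_{i=1}^N\mu_i\alpha\eta_fG^2T.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

Put $\bar\mu=\frac1N\sum_i\mu_i$. The rate $\eta_i=\sqrt{\ln K/(\mu_iT)}$ turns \eqref{eq:client} into $2\sqrt{\mu_iT\ln K}$, and the rate $\eta_f=\sqrt{R/(2\alpha\bar\mu G^2T)}$ turns \eqref{eq:server} into $G\sqrt{2R\alpha\bar\mu T}$.

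\medskip\noindent
\textbf{Relation to the Original Statement.} Theorem~\ref{th:main} spells out two conventions of the original proof that its theorem statement leaves implicit. That proof takes expectations over the sampling with the comparator held fixed, and it uses $\vtheta_{k,1}=\bm0$ in its final steps. Thus \eqref{eq:client} and \eqref{eq:server} are the guarantees established there, and \eqref{eq:general} also covers a nonzero pre-trained initialization. Appendix~\ref{app:reading} shows that these conventions are needed. The bound \eqref{eq:server} is false without the expectation or with an arbitrary initialization, and \eqref{eq:client} is false with the maximum inside the expectation, although that form holds with larger constants.

\medskip\noindent
\textbf{Sources of the Simplification.} Three parts of the original argument are removed. The first is the $11/9$ theorem: it enters only through the weaker consequence that there are at most $2\mu_i$ clusters, which pairing gives directly. The second is the separate computation of first and second moments for the client's estimates and for the server's estimates, all of which is now the single inequality \eqref{eq:square}. The third is the server's auxiliary importance-weighted loss functions, which are unnecessary when convexity is applied after the expectation. The separate proof for periodic communication also becomes unnecessary (Corollary~\ref{cor:periodic}).

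\section{Related Works and Discussions}\label{sec:rw}
This section identifies the origin of each ingredient and the closest analyses. I know of no earlier proof of Theorem~\ref{th:main} other than the original one.

\medskip\noindent
\textbf{Online Learning with Partial Observations.} Importance-weighted exponential weights and the potential $\ln Z_{i,t}$ come from the analysis of Exp3 \citep{ACFS02}, and the quadratic bound on $e^{-x}$ is standard in its version for losses \citep{BCB12}. The latter work also discusses the difference between placing the comparator outside and inside the expectation. The closest predecessor of the client bound is due to \citet{SBC13}, whose learner draws one expert by exponential weights and a fixed number of others uniformly. That analysis starts from a quoted exponential-weights lemma, and its setting has neither unequal costs nor fine-tuning.

\medskip\noindent
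\textbf{Online Gradient Descent.} The squared-distance potential is that of \citet{Zink03}, and its use with unbiased gradient estimates appears in \citet{FKM05}. It is well known that gradient descent and exponential weights have a common analysis, through mirror descent \citep{BT03} or through exponential weights with a Gaussian prior \citep{HEK18}. Neither framework is needed here, because completing a square already gives the client's inequality the form of the server's.

\medskip\noindent
\textbf{Online Federated Learning.} \citet{LWXK24} study model selection with decentralized data, using federated mirror descent and a Bernstein inequality for martingales to obtain high-probability bounds. \citet{GS24b} analyze personalized ensembles whose members are sampled with replacement. These works concern different algorithms, which limit the number of downloaded models and involve no packing.

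\medskip\noindent
\textbf{Bin Packing.} Pairing bins is the classical proof of the factor two for greedy packing \citep{Johnson74,CGJ97}. It does not use the order of the items. Consequently, Theorem~\ref{th:main} holds for every rule that opens a cluster only when the current model fits in no existing one, including unsorted first fit and best fit.

\section{Conclusion}
The regret bounds of OFMS-FT depend on its sampling scheme only through the first two moments of the importance weights. Pairing clusters bounds the second moment, and one expanded square converts this into both guarantees, with the original constants.

\begin{thebibliography}{99}\small
\bibitem[Auer et~al.(2002)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Beck and Teboulle(2003)]{BT03}
A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31(3):167--175, 2003.

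\bibitem[Bubeck and Cesa-Bianchi(2012)]{BCB12}
S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

\bibitem[Coffman et~al.(1997)]{CGJ97}
E.~G. Coffman, Jr., M.~R. Garey, and D.~S. Johnson. Approximation algorithms for bin packing: A survey. In \emph{Approximation Algorithms for NP-Hard Problems}, chapter~2. PWS, 1997.

\bibitem[D\'osa(2007)]{Dosa07}
G.~D\'osa. The tight bound of first fit decreasing bin-packing algorithm is $\mathrm{FFD}(I)\le 11/9\,\mathrm{OPT}(I)+6/9$. In \emph{ESCAPE}, LNCS 4614, pages 1--11, 2007.

\bibitem[D\'osa et~al.(2013)]{DLHT13}
G.~D\'osa, R.~Li, X.~Han, and Z.~Tuza. Tight absolute bound for First Fit Decreasing bin-packing: $\mathrm{FFD}(L)\le 11/9\,\mathrm{OPT}(L)+6/9$. \emph{Theoretical Computer Science}, 510:13--61, 2013.

\bibitem[Flaxman et~al.(2005)]{FKM05}
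A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem[Ghari and Shen(2024a)]{GS24}
P.~M. Ghari and Y.~Shen. Budgeted online model selection and fine-tuning via federated learning. arXiv:2401.10478, 2024.

\bibitem[Ghari and Shen(2024b)]{GS24b}
P.~M. Ghari and Y.~Shen. Personalized federated learning with mixture of models for adaptive prediction and model fine-tuning. In \emph{NeurIPS}, 2024. arXiv:2410.21547.

\bibitem[van der Hoeven et~al.(2018)]{HEK18}
D.~van der Hoeven, T.~van Erven, and W.~Kot{\l}owski. The many faces of exponential weights in online learning. In \emph{COLT}, 2018. arXiv:1802.07543.

\bibitem[Johnson(1974)]{Johnson74}
D.~S. Johnson. Fast algorithms for bin packing. \emph{Journal of Computer and System Sciences}, 8(3):272--314, 1974.

\bibitem[Li et~al.(2024)]{LWXK24}
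J.~Li, Z.~Wu, Z.~Xu, and I.~King. On the necessity of collaboration for online model selection with decentralized data. arXiv:2404.09494, 2024.

\bibitem[Seldin et~al.(2013)]{SBC13}
Y.~Seldin, P.~Bartlett, and K.~Crammer. Advice-efficient prediction with expert advice. arXiv:1304.3708, 2013.

\bibitem[Zinkevich(2003)]{Zink03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\newpage
\section{First Fit Decreasing Algorithm}\label{app:ffd}
Given $I_{i,t}=j$, FFD takes the models other than $j$ in order of decreasing cost. It puts each one into the first cluster that has room for it under the capacity $B_i-c_j$, and it opens a new cluster if there is none. By (a2), a model always fits in a new cluster.

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}
One lemma serves both the clients and the server.

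\begin{lemma}\label{lem:square}
Assume (a2), and let $(w,\sigma)$ be either $(w_{ik,t},\mu_i)$ or $(\hat w_{ik,t},\alpha\mu_i)$. Then $\E_t[w]=1$ and $\E_t[w^2]\le2\sigma$. Hence, for $\eta>0$ and vectors $\vv,\vg$ determined before the draws of round $t$,
\begin{equation}\label{eq:square}
\E_t\!\left[\frac{\|\vv-\eta w\vg\|^2-\|\vv\|^2}{2}\right]\le-\eta\langle\vv,\vg\rangle+\sigma\eta^2\|\vg\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose $I_{i,t}=j$, and let $C=B_i-c_j$. The other models cost at most $\mu_iC$ in total, by the definition of $\mu_i$. Any two FFD clusters together cost more than $C$, since the model that opened the later one did not fit in the earlier one. So there cannot be $\mu_i$ disjoint pairs of clusters, and there are fewer than $2\mu_i$ clusters. Whatever $j$ is, each model is therefore stored with probability at least $1/(2\mu_i)$.

It follows that $w_{ik,t}$ has mean $1$ and second moment $1/q_{ik,t}\le2\mu_i$. Given the stored sets and the groups, the additional factor $\alpha_t\gI(i\in\sG_t)$ in $\hat w_{ik,t}$ has mean $1$ and second moment $\alpha_t\le\alpha$. Expanding the square gives \eqref{eq:square}.
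\end{proof}

\noindent\textbf{Clients.} Fix a client and drop the index $i$. By \eqref{eq:z}, the inequality $\ln y\le y-1$, and the inequality $e^{-x}-1\le-x+\frac{x^2}{2}=\frac{(1-x)^2-1}{2}$ for $x\ge0$,
\begin{equation}\label{eq:cstep}
\ln Z_{t+1}-\ln Z_t=\ln\sum_{j=1}^Kp_{j,t}\,e^{-\eta w_{j,t}L_{j,t}}
\le\sum_{j=1}^Kp_{j,t}\,\frac{(1-\eta w_{j,t}L_{j,t})^2-1}{2}.
\end{equation}
By (a1) and \eqref{eq:square} with the scalars $\vv=1$ and $\vg=L_{j,t}$, the right side has conditional mean at most $-\eta\E_t[L_{I_t,t}]+\mu\eta^2$. Summed over $t$, the left side is at least $\ln z_{k,T+1}-\ln K=-\eta\sum_tw_{k,t}L_{k,t}-\ln K$, for any $k$. Since $\E_t[w_{k,t}]=1$, taking expectations gives $\eta\,\E[\gR_T(k)]\le\ln K+\mu\eta^2T$, which is \eqref{eq:client}.

\medskip
\noindent\textbf{Server.} Let $\vv_t=\vtheta_{k,t}-\vu$. By \eqref{eq:theta} and convexity of the squared norm,
\begin{equation}\label{eq:sstep}
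\frac{\|\vv_{t+1}\|^2-\|\vv_t\|^2}{2}
\le\frac1N\sum_{i=1}^N\frac{\|\vv_t-\eta_f\hat w_{ik,t}\vg_{ik,t}\|^2-\|\vv_t\|^2}{2}.
\end{equation}
Assumption (a3) gives $\langle\vv_t,\vg_{ik,t}\rangle\ge L_{ik,t}-F_{ik,t}(\vu)$. By (a4) and \eqref{eq:square}, the $i$-th term on the right therefore has conditional mean at most $-\eta_f(L_{ik,t}-F_{ik,t}(\vu))+\alpha\mu_i\eta_f^2G^2$. Summed over $t$, the left side is at least $-\frac12\|\vv_1\|^2$. Taking expectations gives $\eta_f\E[\gS_{k,T}(\vu)]\le\frac12\|\vv_1\|^2+\alpha\bar\mu\eta_f^2G^2T$, which is \eqref{eq:general}. For a fixed data sequence, $\vu=\vtheta_k^*$ is a fixed point with $\|\vu\|^2\le R$, and \eqref{eq:server} follows. \qed

\section{Supplementary Discussions and Analysis}
Nothing in this appendix is used in the proof of Theorem~\ref{th:main}.

\subsection{Supplementary Analysis}
OFMS-FT has no projection step, so it is an assumption that its iterates stay in the parameter set. If that set is closed and convex, the server can enforce this by projecting after \eqref{eq:theta}. Projection does not increase $\|\vv_{t+1}\|$, so \eqref{eq:sstep} and the theorem remain valid.

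Next, suppose that communication takes place once per block of $n$ rounds, where $n$ divides $T$. The draws are made at the start of each block, the updates use the sums of the losses and gradients over the block, and the data of a block do not depend on its draws.

\begin{corollary}[\citealp{GS24}, Theorem 3]\label{cor:periodic}
In this setting, Theorem~\ref{th:main} holds with $nT$ in place of $T$ on the right sides.
\end{corollary}
\begin{proof}
The block averages of the functions $F_{ik,t}$ inherit (a1), (a3) and (a4). On these averages, the algorithm is OFMS-FT with horizon $T/n$ and rates $n\eta_i$ and $n\eta_f$. Apply Theorem~\ref{th:main} and multiply by $n$.
\end{proof}

\subsection{Necessity of the Conventions}\label{app:reading}
All examples have one client, $\alpha=1$, unit costs, budget $2$, scalar parameters and fixed data. The client index is dropped. If $K=2$, then $\mu=1$ and $w_{k,t}=1$. If $K=3$, then $\mu=2$, $q_{k,t}=(1+p_{k,t})/2$ and $0\le w_{k,t}\le2$.

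\medskip\noindent
\textbf{The Initialization.} Take $K=2$ and the loss $(1+\theta)/2$ on $[-1,1]$, so that $R=1$ and $G=\frac12$. Start at $\theta_{k,1}=1$ with $\eta_f=4/T$. Then $\theta_{k,t}=1-2(t-1)/T$ and $\gS_{k,T}=(T+1)/2$. For $T\ge2$, this exceeds the right side $T/8+1$ of \eqref{eq:server}.

\medskip\noindent
\textbf{The Expectation.} Take $K=3$ and the loss $(1+\theta)^2/4$ on $[-1,1]$, so that $R=G=1$. Start at $0$ with $\eta_f=T^{-1/2}$; the iterates stay in $[-1,0]$. With positive probability model $1$ is never stored, and then $\gS_{1,T}=T/4$. For $T>100$, this exceeds the right side $\frac52\sqrt T$ of \eqref{eq:server}.

\medskip\noindent
\textbf{The Position of the Maximum.} If the losses $L_{k,t}$ are deterministic, the maximum in \eqref{eq:client} commutes with the expectation. Fine-tuning makes them random, and then the order affects the constants.

\begin{proposition}
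Under (a1) and (a2), $\E[\max_k\gR_T(k)]\le 2\ln K/\eta+3\eta\mu T$. Under the same assumptions, the left side can exceed $\ln K/\eta+\eta\mu T$.
\end{proposition}
\begin{proof}
Put $\Lambda_k=\sum_tL_{k,t}$ and $\Delta_k=\sum_t(w_{k,t}-1)L_{k,t}$, so that $Z_{T+1}=\sum_ke^{-\eta(\Lambda_k+\Delta_k)}$. Let $\kappa$ minimize $\Lambda_k$. Then $\max_k\gR_T(k)=\gR_T(\kappa)$.

\emph{Upper bound.} Since the regret is at most $T$, assume $2\eta\mu\le1$. The client argument of Appendix~\ref{app:proof}, with $\kappa$ in place of $k$, gives $\E[\gR_T(\kappa)]\le\ln K/\eta+\eta\mu T+\E[\Delta_\kappa]$. The increments of $\Delta_k$ are at most $2\mu$, with conditional mean zero and conditional second moment at most $2\mu$. Hence $e^x\le1+x+x^2$ for $x\le1$ yields $\E[e^{\eta\Delta_k}]\le e^{2\eta^2\mu T}$. By Jensen's inequality,
$\eta\E[\Delta_\kappa]\le\ln\sum_k\E[e^{\eta\Delta_k}]\le\ln K+2\eta^2\mu T$.

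\emph{Example.} Take $K=3$, $T=2n$ with $n\ge4$, $\eta=n^{-2/3}$ and $\eta_f=n^{-3}$. Parameters lie in $[-\frac12,\frac12]$ and start at $0$. In the first $n$ rounds, the three loss functions are $\frac12-\theta$, $0$ and $1$. With $X=\sum_{t\le n}(w_{1,t}-1)$, this gives $\theta_{1,n+1}=\eta_f(n+X)$ and $0\le\theta_{1,t}\le2/n^2$ for $t\le n+1$.

The variable $\theta_{1,n+1}$ has finitely many possible values. Fix a smooth $h:\mathbb R\to[0,1]$ that is $0$ near the values with $X>0$ and $1$ near the others. In the last $n$ rounds, the loss functions are $h(\theta)$, $1$ and $1$, so the parameters no longer move. Then $\Lambda_1$ is within $2/n$ of $n/2+n\,\gI(X\le0)$, while $\Lambda_2=n$ and $\Lambda_3=2n$. Thus $\kappa=1$ if $X>0$ and $\kappa=2$ otherwise, and $\Lambda_j-\Lambda_\kappa\ge n/3$ for $j\ne\kappa$. Using $\ln(1+x)\le x$,
\[
\ln Z_{T+1}\le-\eta(\Lambda_\kappa+\Delta_\kappa)+e^{-\eta n/3}\sum_{(j,k):\,j\ne k}e^{\eta(\Delta_k-\Delta_j)} .
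\]
The martingale increments of $\Delta_k-\Delta_j$ lie in $[-2,2]$, so Hoeffding's lemma bounds the mean of each of the six summands by $e^{2\eta^2T}\le e^4$. On the other hand, Jensen's inequality gives $\ln(Z_{t+1}/Z_t)\ge-\eta\sum_jp_{j,t}w_{j,t}L_{j,t}$. Summing and taking expectations,
\[
\E[\gR_T(\kappa)]\ge\frac{\ln3}{\eta}+\E[\Delta_\kappa]-\frac{6e^{4-\eta n/3}}{\eta}
=\frac{\ln3}{\eta}+\E[\Delta_\kappa]-o(1).
\]
The index $\kappa$ is known after round $n$, so later rounds contribute nothing to $\E[\Delta_\kappa]$. Model $2$ has zero loss until then, and $\E[X]=0$. Therefore
\[
\E[\Delta_\kappa]\ge\tfrac12\E[X\,\gI(X>0)]-\tfrac2n=\tfrac14\E|X|-\tfrac2n .
\]
For $t\le n$ we have $z_{1,t}\le z_{2,t}$, hence $q_{1,t}\le\frac34$, and so $\E[X^2]=\sum_{t\le n}\E[1/q_{1,t}-1]\ge n/3$. Integrating Azuma's inequality $\Pr[|X|\ge x]\le2e^{-x^2/(2n)}$ gives $\E[X^4]\le16n^2$. By H\"older's inequality, $\E|X|\ge(\E[X^2])^{3/2}/(\E[X^4])^{1/2}\ge\sqrt n/21$. Consequently,
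\[
\E[\gR_T(\kappa)]\ge\frac{\ln3}{\eta}+\frac{\sqrt n}{84}-o(1),
\]
whereas $\eta\mu T=4n^{1/3}$. The second claim follows for large $n$.
\end{proof}

\end{document}
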